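\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{defi}{Definition}
\newtheorem{theorem}[defi]{Theorem}
\newtheorem{lem}[defi]{Lemma}
\newtheorem{cor}[defi]{Corollary}
\newtheorem{rem}[defi]{Remark}
\newtheorem{example}[defi]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\omega}
\newcommand{\g}{\gamma}
\newcommand{\og}{(\omega,\gamma)}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\hcone}{hcone}
\DeclareMathOperator{\vcone}{vcone}

\begin{document}

\title{Deriving the Facets of the Weighted Ordinal Ordering Cone from a Telescoping Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Klamroth, Stiglmayr and Sudhoff Santos model partial preference information on ordered categories by a weighted ordinal ordering cone. Their main result describes and counts the facets of this cone, and thereby reduces weighted ordinal dominance to Pareto dominance.

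We give a short, self-contained proof. One telescoping sum shows at the same time that the generators span the cone and that no inequality is missing. The number of facets follows because each further category either doubles it or increases it by one. The proof uses neither a duality theorem nor a classification of extreme points. It also covers vanishing weights and non-pointed cones, and it yields a dominance test that is linear in the number of categories.

\medskip\noindent
Keywords: multiple objective programming, ordinal costs, polyhedral cones, facets, summation by parts
\end{abstract}

\section{Introduction}\label{sec:intro}

A cyclist can usually tell that a separate bike lane (green) is safer than a residential street (orange), and that the latter is safer than a main road (red). Putting a price on each type of street is much harder. \citet{KSS26} propose to work with bounds such as ``one meter of orange costs at least as much as two, and at most as much as four, meters of green''. For $K$ categories, these bounds define an ordering cone in $\R^K$. The main result of their paper gives the normal vectors of its facets and the number of facets (Lemma~15 and Theorem~17 there). Each facet becomes one objective function of an equivalent problem with Pareto dominance.

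The original derivation has several stages. The generators of the cone come from polyhedral duality. The list of facets rests on a result of \citet{Ahn14} about the extreme points of a polytope of weights, quoted there as Lemma~14, which assumes strictly positive weights. A product formula for the normal vectors is then verified. Finally, one works out which of the $2^{K-1}$ products describe the same facet when some weights vanish.

In this paper, we read the bounds as exchange rates. Given the difference of two routes, we convert its green balance into orange at the less favorable of the two rates, then the new orange balance into red, and so on. The final balance has two meanings. It is the value of one linear function from an explicit list, and it is the only coefficient that can be negative in an expansion of the difference in terms of the generators. Hence the list of inequalities is complete. We build the list one category at a time, which also gives its cardinality.

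The ingredients have a long history. Partial sums, in the manner of Abel's summation by parts, are the classical tool for dominance under ranked weights, see \citet{Fishburn65} and \citet{Kirkwood85}. The unweighted ordinal cone is described by such sums in \citet{KSS23}. Our identity is the variant in which each multiplier depends on the sign of the current sum. Its steps can be viewed as steps of Fourier--Motzkin elimination, see \citet{Ziegler95}. The picture of liquidating a position at bid and ask rates is taken from the solvency cones of \citet{Kabanov99}, whose dual cones are analyzed by graph-theoretic means in \citet{Loehne15}. For one symmetric bound on all consecutive ratios, the normal vectors also appear as the $\epsilon$-scales of \citet{Kohli26}. The facet formulas themselves are due to \citet{KSS26} and, for positive weights, go back to \citet{Ahn14}. Our contribution is the short derivation and its extension to all admissible weights.

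Section~\ref{sec:basics} contains the definitions. The main result is Theorem~\ref{thm:main} in Section~\ref{sec:cone}, and its proof needs only Remark~\ref{rem:rows} and Lemma~\ref{lem:exchange}. In the same section we recover the pointedness criterion, the transformation to Pareto dominance and the product formula. Section~\ref{sec:num} illustrates the dominance test, and Section~\ref{sec:conclusion} concludes.

\section{Optimality Concepts and Ordering Cones}\label{sec:basics}

We use the model of \citet{KSS26}. There are $K\geq 2$ categories, and each feasible solution $x\in X$ has a vector $c(x)\in\R^K$ that records how much of each category it uses. Let $\bar\Omega$ be the set of pairs $\og$ of non-negative vectors in $\R^{K-1}$ with $\w_i\g_i\leq 1$ for all $i$, and let $\Omega$ be the subset on which $\w_i\g_i<1$ for all $i$. With the unit vectors $e^1,\dots,e^K$, put
\[
  u^i\coloneqq e^{i+1}-\w_i\,e^i,\qquad g^i\coloneqq e^i-\g_i\,e^{i+1},\qquad i=1,\dots,K-1.
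\]
The symbol $\geqq$ compares vectors componentwise.

\begin{defi}[cf.~\citealp{KSS26}]\label{def:cone}
For $\og\in\bar\Omega$, the set of \emph{numerical representations} and the \emph{weighted ordinal ordering cone} are
\begin{align*}
  \V&\coloneqq\{\nu\in\R^K:\nu\geqq0,\ \w_i\nu_i\leq\nu_{i+1}\text{ and }\g_i\nu_{i+1}\leq\nu_i\text{ for all }i<K\},\\
  C&\coloneqq\{y\in\R^K:\nu^\top y\geq0\text{ for all }\nu\in\V\}.
\end{align*}
A solution $x'$ \emph{$\og$-ordinally dominates} $\hat x$ if $\nu^\top c(x')\leq\nu^\top c(\hat x)$ for all $\nu\in\V$, with strict inequality for at least one $\nu\in\V$.
\end{defi}

By definition, $C$ is a convex cone that contains all $u^i$, all $g^i$ and all unit vectors. In particular, it has interior points.

For matrices $A$ and $B$ we write $\hcone(A)\coloneqq\{y:Ay\geqq0\}$ and $\vcone(B)\coloneqq\{B\lambda:\lambda\geqq0\}$. The cone $C$ is \emph{pointed} if $C\cap(-C)=\{0\}$. If $n\neq0$ and $n^\top y\geq0$ on $C$, then $F_n\coloneqq\{y\in C:n^\top y=0\}$ is a \emph{facet} with \emph{normal vector} $n$ provided that it contains $K-1$ linearly independent vectors. We need only the following standard observation on polyhedra.

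\begin{rem}\label{rem:rows}
If $C=\hcone(A)$ and $A$ has no zero row, then every facet of $C$ has a row of $A$ as a normal vector. Otherwise each row would be positive at some point of the facet, and the sum of these points would lie both in the facet and in the interior of $C$.
\end{rem}

\section{The Weighted Ordinal Ordering Cone}\label{sec:cone}

Throughout this section, let $\og\in\bar\Omega$. The exchange rates from category $i$ to category $i+1$ are the elements of
\[
  T_i\coloneqq\{\g_i,\,1/\w_i\},\qquad\text{where $1/\w_i$ is omitted if $\w_i=0$.}
\]
We define sets of vectors in $\R^K$ by
\begin{equation}\label{eq:N}
  N_1\coloneqq\{e^1\},\qquad N_{i+1}\coloneqq\{t\,n+e^{i+1}:t\in T_i,\ n\in N_i\},\qquad i=1,\dots,K-1.
\end{equation}
Thus $N_b$ consists of the vectors
\begin{equation}\label{eq:n}
  n=(t_1\cdots t_{b-1},\ t_2\cdots t_{b-1},\ \dots,\ t_{b-1},\ 1,\ 0,\dots,0)^\top,\qquad t_i\in T_i.
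\end{equation}
Let $N$ be the union of $N_K$ and of all $N_b$ with $\w_b=0$. If all $\w_i$ are positive, as they are in ordinal optimization, then simply $N=N_K$. Let $A$ be the matrix with one row for each element of $N$, and let
\[
  B\coloneqq(u^1,\dots,u^{K-1},g^1,\dots,g^{K-1},e^K).
\]

\subsection{Properties}

\begin{lem}\label{lem:exchange}
It holds that $\vcone(B)=C=\hcone(A)$.
\end{lem}

\begin{proof}
We have already noted that $\vcone(B)\subseteq C$. Let $n\in N$ be as in \eqref{eq:n}. For $i<b$ we have $n_i=t_i\,n_{i+1}$ with $\g_i\leq t_i$ and $\w_it_i\leq1$. For $b\leq i<K$ we have $\w_in_i=0=n_{i+1}$. Hence $N\subseteq\V$, and so $C\subseteq\hcone(A)$.

Now let $y\in\hcone(A)$. Define balances by
\begin{equation}\label{eq:s}
  s_1\coloneqq y_1,\qquad s_{i+1}\coloneqq t_i\,s_i+y_{i+1},\qquad\text{where }
  t_i\coloneqq\begin{cases}\g_i&\text{if }s_i\geq0,\\ 1/\w_i&\text{if }s_i<0.\end{cases}
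\end{equation}
Comparison with \eqref{eq:N} shows inductively that $s_i=n^\top y$ for some $n\in N_i$. Therefore $s_i\geq0$ whenever $\w_i=0$, so that \eqref{eq:s} never divides by zero, and $s_K\geq0$. Since $y_1=s_1$ and $y_{i+1}=s_{i+1}-t_is_i$, we obtain
\begin{equation}\label{eq:telescope}
  y=\sum_{i=1}^{K-1}s_i\,(e^i-t_i\,e^{i+1})+s_K\,e^K.
\end{equation}
The $i$-th summand equals $s_i\,g^i$ if $s_i\geq0$, and $(|s_i|/\w_i)\,u^i$ if $s_i<0$. Thus $y\in\vcone(B)$.
\end{proof}

Two further results of \citet{KSS26} follow at once. They are not needed for the facets.

\begin{cor}\label{cor:properties}
\leavevmode
\begin{enumerate}
  \item A solution $x'$ $\og$-ordinally dominates $\hat x$ if and only if $A\,c(x')$ Pareto dominates $A\,c(\hat x)$. Hence both relations have the same efficient solutions.
  \item The cone $C$ is pointed if and only if $\og\in\Omega$. In this case it is generated by the $2(K-1)$ vectors $u^i,g^i$ alone.
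\end{enumerate}
\end{cor}

\begin{proof}
1. For $y=c(\hat x)-c(x')$, dominance means that $y\in C$ and $-y\notin C$. By Lemma~\ref{lem:exchange}, this says that $Ay\geqq0$ and $Ay\neq0$, which is Pareto dominance.

2. If $\w_i\g_i=1$, then $C$ contains both $u^i$ and $-u^i=\w_i\,g^i$. If $\og\in\Omega$, choose $\tau_i>\g_i$ with $\w_i\tau_i<1$, and put $\nu_k\coloneqq\prod_{i=k}^{K-1}\tau_i$. Then $y\mapsto\nu^\top y$ is positive on every column of $B$, hence on $C\setminus\{0\}$, and $C$ is pointed. The column $e^K$ is redundant because $(1-\w_{K-1}\g_{K-1})\,e^K=u^{K-1}+\w_{K-1}\,g^{K-1}$.
\end{proof}

\subsection{Description and Number of the Facets}

The second part of the following theorem is Theorem~17 of \citet{KSS26}.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
  \item For every $\og\in\bar\Omega$, the map $n\mapsto F_n$ is a bijection from $N$ onto the set of facets of $C$.
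  \item Let $\og\in\Omega$ with $\w_i>0$ for all $i$, and let $j_1<\dots<j_\ell$ be the indices $j$ with $\g_j=0$. Then the number of facets of $C$ is
  \[
    2^{K-1-\ell}+\sum_{k=1}^{\ell}2^{K-1-j_k-(\ell-k)}.
  \]
\end{enumerate}
\end{theorem}

\begin{proof}
1. A vector $n\in N$ as in \eqref{eq:n} is orthogonal to the $K-1$ vectors
\begin{equation}\label{eq:basis}
  e^i-t_i\,e^{i+1}\quad(i<b)\qquad\text{and}\qquad e^i\quad(i>b).
\end{equation}
Up to sign they lie in $C$, since $e^i-t_ie^{i+1}$ is $g^i$ or $-u^i/\w_i$. They are linearly independent, since their first non-zero entries are in different positions. So $F_n$ is a facet. Different elements of $N$ give different facets, because each has last non-zero entry $1$ and hence no two are proportional. By Lemma~\ref{lem:exchange} and Remark~\ref{rem:rows}, there are no other facets.

2. Here $N=N_K$, and each $T_i$ has two elements. In \eqref{eq:N}, the $i$-th entry of $t\,n+e^{i+1}$ is $t$, so different rates give different vectors. A positive rate gives $|N_i|$ vectors, and the rate $0$ gives only $e^{i+1}$. Hence
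\[
  |N_1|=1,\qquad |N_{i+1}|=\begin{cases}2\,|N_i|&\text{if }\g_i>0,\\ |N_i|+1&\text{if }\g_i=0.\end{cases}
\]
The initial $1$ is doubled $K-1-\ell$ times. The $1$ added in step $j_k$ is followed by $K-1-j_k$ steps, of which all but $\ell-k$ are doublings. Summing these contributions gives the formula.
\end{proof}

\begin{example}
Let $K=5$ and $\og\in\Omega$, and let $\g_1$ and $\g_3$ be the only vanishing weights. Then $N_1,\dots,N_5$ have $1,2,4,5,10$ elements. This agrees with the ten facets in Example~18 of \citet{KSS26}.
\end{example}

Lemma~15 of \citet{KSS26} indexes the normal vectors by choices of generators and writes them without denominators. We translate \eqref{eq:n} into this notation. For $r^i\in\{u^i,g^i\}$ define $d^i\in\R^K$ by
\[
  d^i\coloneqq\begin{cases}(1,\dots,1,\w_i,\dots,\w_i)^\top&\text{if }r^i=u^i,\\ (\g_i,\dots,\g_i,1,\dots,1)^\top&\text{if }r^i=g^i,\end{cases}
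\]
where the first block has $i$ entries.

\begin{cor}\label{cor:product}
If the vectors $r^i\in\{u^i,g^i\}$, $i=1,\dots,K-1$, are linearly independent, then they lie in a facet with normal vector $\bigl(\prod_{i=1}^{K-1}d^i_k\bigr)_{k=1,\dots,K}$. Every facet arises in this way. In particular, $C$ has at most $2^{K-1}$ facets.
\end{cor}

\begin{proof}
Let $b$ be the first index with $r^b=u^b$ and $\w_b=0$, and let $b=K$ if there is none. For $i<b$ put $t_i=\g_i$ if $r^i=g^i$, and $t_i=1/\w_i$ if $r^i=u^i$. The resulting vector $n\in N$ in \eqref{eq:n} is orthogonal to all $r^i$, since these lie in the span of \eqref{eq:basis}.

For $i<b$, the vector $d^i$ is a positive multiple of $(t_i,\dots,t_i,1,\dots,1)^\top$. So the product is a positive multiple of $n$ if $b=K$. If $b<K$, the factor $d^b$ sets the entries after position $b$ to zero, and each later factor $d^i$ multiplies the first $b$ entries by a common constant. This constant is positive, for otherwise $r^i=g^i=e^i$, and the $i-b+1$ independent vectors $r^b,\dots,r^i$ would lie in the span of $e^{b+1},\dots,e^i$. Again the product is a positive multiple of $n$.

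Conversely, given $n\in N$ as in \eqref{eq:n}, choose $r^i$ according to $t_i$ for $i<b$, and $r^i=u^i$ for $i\geq b$. These $K-1$ vectors have the same span as \eqref{eq:basis}, so they are independent and lie in $F_n$.
\end{proof}

\subsection{Special Cases}

The counting argument applies to every $\og\in\bar\Omega$. Let $m_i$ be the number of positive elements of $T_i$, and let $z_i=1$ if $\g_i=0$ and $z_i=0$ otherwise. Then
\[
  |N_1|=1,\qquad |N_{i+1}|=m_i\,|N_i|+z_i,
\]
and $C$ has $|N_K|+\sum_{b:\,\w_b=0}|N_b|$ facets. Several familiar cones can be read off from \eqref{eq:n}.
\begin{itemize}
  \item If all $\w_i=0$, then each $N_b$ has one element, and $A$ is a lower triangular $K\times K$ matrix. If also all $\g_i=0$, it is the identity matrix and $C$ is the Pareto cone.
  \item If all $\w_i=1$ and all $\g_i=0$, then the rows of $A$ are the $K$ vectors $e^k+\dots+e^K$. This is the ordinal cone of \citet{KSS23}.
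  \item If all $\w_i\g_i=1$, then $C$ is a halfspace with normal vector $(1,\w_1,\w_1\w_2,\dots,\w_1\cdots\w_{K-1})^\top$, which corresponds to a weighted sum.
\end{itemize}

\section{Numerical Example}\label{sec:num}

Although $A$ may have $2^{K-1}$ rows, recursion \eqref{eq:s} decides whether a given $y\in\R^K$ lies in $C$ with $O(K)$ arithmetic operations. If it reaches $s_b<0$ with $b=K$ or $\w_b=0$, then the rates used so far give a vector $n\in N$ with $n^\top y=s_b<0$, and $y\notin C$. Otherwise \eqref{eq:telescope} shows that $y\in C$.

Consider the categories green, orange and red with $\w=(2,2)^\top$ and $\g=(\frac14,0)^\top$. Then $T_1=\{\frac14,\frac12\}$, $T_2=\{0,\frac12\}$ and
\[
  A=\begin{pmatrix}1/8&1/2&1\\ 1/4&1/2&1\\ 0&0&1\end{pmatrix}.
\]
Two routes with $c(x')=(1,5,0)^\top$ and $c(\hat x)=(5,1,2)^\top$ have the difference $y=c(\hat x)-c(x')=(4,-4,2)^\top$. The balances are $4$, $-3$ and $\frac12$, at the rates $t_1=\frac14$ and $t_2=\frac12$. Hence $y=4\,g^1+\frac32\,u^2+\frac12\,e^3$, and $x'$ dominates $\hat x$. If $\hat x$ has one unit of red instead of two, the last balance is $-\frac12$. The first row of $A$ is then a numerical representation under which $\hat x$ is cheaper than $x'$.

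\section{Conclusion}\label{sec:conclusion}

The generators and the facets of the weighted ordinal ordering cone both follow from the telescoping sum \eqref{eq:telescope}, and the recursion \eqref{eq:N} that lists the facets also counts them. The argument works for all admissible weights, without merging categories.

It does rely on the fact that only consecutive categories are compared, so that each balance has a single category into which it can be converted. With bounds between all pairs of categories there are several ways to exchange, and the results of \citet{Loehne15} on solvency cones are a natural starting point for that model.

\end{document}
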